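\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\hC}{\widehat C}

\title{The Minimax Price of Equivariance in\\ Functional Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
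Nemb\'e showed that the local-linear covariance smoother for sparse functional
data commutes only with affine changes of time, and bounded its defect under a
diffeomorphism \(\psi\) by a multiple of the curvature
\(\kappa_\psi=\|\psi''/\psi'\|_\infty\). We determine how small that multiple
can be over all estimators. Consider any convex class of uniformly bounded and
Lipschitz covariances with a smooth non-constant member, and let \(R_n\) be its
minimax risk from \(n\) subjects. If the design density is known only to be
bounded above and below, then for small \(\Lambda\ge0\) the minimax risk among
estimators with defect at most \(\Lambda\kappa_\psi\) has exact order
\[
R_n+\min\bigl\{n^{-1}\Lambda^{-1/2},\,n^{-2/3}\bigr\}.
\]
For \(\gamma\)-H\"older designs the exponent \(2/3\) becomes
\((2\gamma+2)/(2\gamma+3)\). In particular, the local-linear rate \(n^{-2/3}\)
for twice differentiable covariances is attained by an estimator that commutes
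exactly with every homeomorphism of time, and on rough designs no such estimator
is faster. A cyclic symmetry of order \(q\le n^{1/5}/\log n\) improves this
equivariant minimax rate to \((nq)^{-2/3}\), even when the action is unknown in
the recorded coordinate. The rates hold under fourth moments and with no
smoothness of the mean.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Two analysts who record the same longitudinal study on different clocks would
like to report the same covariance. For sparse data this is a real constraint.
The observations are
\begin{equation}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},
\qquad i=1,\dots,n,\quad j=1,\dots,N_i,
\end{equation}
with a few times \(T_{ij}\in E=[0,1]\) per subject. Estimating the covariance
\(C\) of \(X_i\) requires smoothness, and smoothness depends on the clock.

Let \(\psi:E\to E'\) be a change of time, and let \(\hC^{(\psi)}\) be the
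estimate computed from the pairs \((\psi(T_{ij}),Y_{ij})\). The disagreement
between the two analysts is the \emph{defect}
\[
D_\psi=\bigl\|\hC^{(\psi)}(\psi(\cdot),\psi(\cdot))-\hC\bigr\|_{L^2(E^2)}.
\]
In the operator notation of Nemb\'e \cite{Nembe}, this is
\(\|\widehat{\mathcal C}^{(\psi)}-U_\psi\widehat{\mathcal C}U_\psi^*\|_{\rm HS}\).
Theorem~1.1 of that paper treats the local-linear smoother with transported
bandwidths. It states that the defect vanishes identically only for affine
\(\psi\), and that for \(\psi\in C^{2,1}\)
\begin{equation}
\label{eq:old}
D_\psi=O_P\bigl[\kappa_\psi\{h^2+hn_{\rm loc}^{-1/2}
+h_0^2+h_0n_{{\rm loc},1}^{-1/2}\}\bigr],
\qquad \kappa_\psi=\|\psi''/\psi'\|_\infty .
\end{equation}
Here \(h,h_0\) are the covariance and mean bandwidths, and
\(n_{\rm loc},n_{{\rm loc},1}\) are the local sample sizes. At the usual
bandwidth \(h\asymp n^{-1/6}\), which gives squared error \(n^{-2/3}\) for twice
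differentiable \(C\), the factor in braces is at least of order \(n^{-1/3}\).

This describes one smoother. We ask about all estimators:

\begin{quote}
\emph{How accurate can a covariance estimator be if its defect may not exceed a
prescribed multiple of the curvature?}
\end{quote}

\subsection*{Main result: the risk--curvature frontier}

Let \(\mathcal P\) be the model of Assumption~\ref{ass:main}. In it, \(C\)
ranges over a convex class \(\cF\) of Lipschitz covariances, and the design
density is bounded above and below and \(\gamma\)-H\"older. The value
\(\gamma=0\) imposes no smoothness. An estimator has \emph{sensitivity at most
\(\Lambda\)} if
\[
(\EE_PD_\psi^2)^{1/2}\le\Lambda\kappa_\psi
\quad\text{for all \(P\in\mathcal P\) and all increasing \(C^2\)
diffeomorphisms \(\psi\).}
\]
Its \emph{risk} is \(\sup_{P\in\mathcal P}\EE_P\|\hC-C\|_2^2\). Write \(R_n\)
for the infimum of the risk over all estimators, and \(R_n(\Lambda)\) for the
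infimum over those of sensitivity at most \(\Lambda\). With \(1/0=\infty\), put
\[
e_n(\Lambda)=\min\Bigl\{\frac1{n\sqrt\Lambda},\
n^{-(2\gamma+2)/(2\gamma+3)}\Bigr\}.
\]

\begin{theorem}[Risk--curvature frontier]
\label{thm:main}
Under Assumption~\ref{ass:main} there are constants \(\Lambda_0\in(0,1]\) and
\(n_0\) such that the following hold for \(n\ge n_0\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \emph{Any sensitivity can be prescribed.} For each \(\Lambda\in[0,1]\)
there is a nonnegative definite estimator of risk
\(\lesssim R_n+e_n(\Lambda)\) such that, on every sample and for all increasing
\(C^2\) diffeomorphisms at once,
\[
\boxed{D_\psi\le\Lambda\,W\,\|\psi''/\psi'\|_{2}\le\Lambda\,W\kappa_\psi.}
\]
Here \(W\) depends only on the observation times and \(\EE W^2\le1\). For
\(\Lambda=0\) the estimator commutes with every increasing homeomorphism.

\item \emph{The price is exact.} Uniformly in \(0\le\Lambda\le\Lambda_0\),
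\[
\boxed{R_n(\Lambda)\asymp R_n+e_n(\Lambda).}
\]

\item \emph{The boundary of exact equivariance.} Let \(\cF\) consist of all
covariances in a \(\beta\)-H\"older ball, \(\beta\ge1\). The local-polynomial
rate \(n^{-\beta/(\beta+1)}\) is attainable with zero defect if and only if
\[
\boxed{\beta\le2\gamma+2.}
\]
For larger \(\beta\), the least sensitivity compatible with this rate has order
\(n^{-2/(\beta+1)}\).

\item \emph{Symmetry and equivariance are compatible.} Take \(\beta=2\) and
\(\gamma=0\), and restrict the covariance and the design density to be invariant
under the shift by \(1/q\) modulo one. Uniformly in
\(1\le q\le n^{1/5}/\log n\), the minimax risk with zero defect is
\[
\boxed{R_{n,q}(0)\asymp(nq)^{-2/3}.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives (i), and together with Theorem~\ref{thm:lower} it
gives (ii). Parts (iii) and (iv) are Corollary~\ref{cor:holder} and
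Theorem~\ref{thm:symmetry}.
\end{proof}

For twice differentiable covariances, the right side of \eqref{eq:old} can
therefore be replaced by zero while keeping the local-linear rate. The affine
maps are replaced by all homeomorphisms; decreasing ones are covered by
Remark~\ref{rem:reversal}. Beyond the boundary in (iii), curvature obstructs
every estimator. The best factor is then \(h^4\), where \(h=n^{-1/(2\beta+2)}\)
is the local-polynomial bandwidth.

The natural route to equivariance is to replace the times by their ranks. On the
rank scale the target becomes \(C(Q(u),Q(v))\), where \(Q\) is the design
quantile function. For \(\gamma=0\) this surface is in general only Lipschitz,
and the usual bivariate smoothing bound is \(n^{-1/2}\). Our estimators use the
fact that the lost smoothness lies in one function of one variable. The term
\(e_n(\Lambda)\) is the cost of learning part of that function from the
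responses, when it may not be read off the clock.

\paragraph{Consequences.}
Part (i) controls all estimated eigenvalues simultaneously
(Corollary~\ref{cor:spectrum}). For \(\beta=2\) and bounded eighth moments, the
equivariant rate \(n^{-2/3}\) is also reached by an explicit estimator built from
a sort and small singular value decompositions (Theorem~\ref{thm:explicit}).

\paragraph{Relation to sparse FDA.}
The sampling scheme is that of \cite{YMW}. Rates for local-linear covariance
smoothing are given in \cite{ZW}, and minimax rates over bivariate approximation
classes in \cite{YanYao}. These results fix the time coordinate. Part (ii) does
not require the value of \(R_n\): it identifies what equivariance adds to it.

\paragraph{Organization.}
Section~\ref{sec:framework} states the model and the tools we quote.
Section~\ref{sec:upper} constructs the estimators, and Section~\ref{sec:lower}
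proves that they are optimal. Section~\ref{sec:symmetry} treats symmetry, and
Section~\ref{sec:consequences} treats eigenvalues and computation.

\paragraph{Scope.}
The law of \(N_i\) is fixed, and estimators may depend on the constants and
classes that define the model. They are not told \(\psi\), since a rule that
knows \(\psi\) can undo it. The transported bandwidth of \cite{Nembe} does use
\(\psi'\). Our upper bounds thus use less information than \eqref{eq:old}, and
our lower bound does not cover rules given that information.

\section{Sparse functional data and the minimax framework}
\label{sec:framework}

Write \(\|\cdot\|_2\) for Lebesgue \(L^2\) norms. For \(\alpha>0\), the
\(\alpha\)-H\"older norm bounds the derivatives up to order
\(k=\lceil\alpha\rceil-1\) and the \((\alpha-k)\)-H\"older constants of those of
order \(k\). Fix \(0<a<1<b\), \(\gamma\ge0\), \(L>0\) and \(B\ge3(L+1)^2\).

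\begin{assumption}
\label{ass:main}
The model \(\mathcal P\) consists of all laws of \eqref{eq:model} satisfying
(A1)--(A4). Condition (A5) is used only for lower bounds.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item The measurable processes \(X_i\), the counts \(N_i\) and the pairs
\((T_{ij},\varepsilon_{ij})\) form three independent i.i.d.\ families. The counts
have a fixed law with \(N\ge1\), \(p:=\PP(N\ge2)>0\) and \(\EE N^2<\infty\).
\item The times have a density \(f\) with \(a\le f\le b\). If \(\gamma>0\), then
\(f-1\) has \(\gamma\)-H\"older norm at most \(L\).
\item \(\EE(\varepsilon_{ij}\mid T_{ij})=0\) and
\(\EE(Y_{ij}^4\mid T_{ij})\le B\).
\item \(C\in\cF\), a given nonempty convex class of covariance functions with
\(|C|\le L\) and \(|C(s,t)-C(s',t')|\le L(|s-s'|+|t-t'|)\).
\item Some \(C_0\in\cF\) is non-constant and continuously differentiable off the
diagonal.
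\end{enumerate}
\end{assumption}

The mean is unknown and may be discontinuous. The error variance may depend on
time. We write \(F\) for the design distribution function and \(Q=F^{-1}\).

An \emph{estimator} is a measurable rule that takes a compact interval \(E'\) and
a sample with times in \(E'\), and returns a square-integrable function on
\(E'\times E'\). We define ours for \(E'=[0,1]\) and extend them by the
increasing affine map onto \([0,1]\).

Positive constants \(c,c'\) may change from line to line. They depend only on
\(a,b,\gamma,L,B\), the law of \(N\), the H\"older exponent \(\beta\) where it
appears, and \(C_0\) in lower bounds. The same applies to \(\lesssim\),
\(\asymp\) and \(n_0\). Throughout, \(n\ge n_0\).

\subsection{Standard tools}

Let \(\cN(\delta,S)\) be the covering number of \(S\) in supremum norm, with
centres in \(S\). Besides the Chernoff and Dvoretzky--Kiefer--Wolfowitz (DKW)
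inequalities, we use the following results.

\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=*]
\item \emph{Entropy.} If \(S\) lies in an \(\alpha\)-H\"older ball of radius
\(R\) on \([0,1]^k\), then \(\log\cN(\delta,S)\le c(R/\delta)^{k/\alpha}\)
\cite[Theorem 2.7.1]{VW}. If \(S\) consists of functions \(g\in W^{2,2}[0,1]\)
with \(g(0)=g(1)=0\) and \(\|g''\|_2\le R\), then
\(\log\cN(\delta,S)\le c(R/\delta)^{1/2}\) \cite{BS}.

\item \emph{Empirical processes.} Let \(\mathcal G\) be a finite class with
\(|g|\le\tau\) and \(\EE g^2<v^2\). Let
\(U=\max_{g\in\mathcal G}|\PP_mg-\EE g|\), where \(\PP_m\) averages over \(m\)
i.i.d.\ observations. Put
\(\mathcal J=\int_0^v\{1+\log N_{[\,]}(u,\mathcal G,L^2)\}^{1/2}du\), where
\(N_{[\,]}\) is the bracketing number. Then, with a universal \(c\) and for
\(y>0\),
\[
\EE U\le c\Bigl(\frac{\mathcal J}{\sqrt m}
+\frac{\tau\mathcal J^2}{v^2m}\Bigr),\qquad
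\PP\Bigl(U\ge2\EE U+cv\sqrt{\frac ym}+\frac{c\tau y}m\Bigr)\le e^{-y};
\]
see \cite[Lemma 3.4.2]{VW} and \cite{Bousquet}.

\item \emph{Kirszbraun's theorem} \cite{Kirszbraun}. A Lipschitz map from a
subset of one Euclidean space to another extends to the whole space with the same
constant.

\item \emph{Testing} \cite[Chapter 2]{Tsybakov}. If \(k\ge2\) laws have pairwise
Kullback--Leibler divergences at most \(I\), every test between them errs with
probability at least \(1-(I+\log2)/\log k\) under one of them. For \(M\ge8\),
the cube \(\{0,1\}^M\) contains at least \(2^{M/8}\) points at pairwise Hamming
distance at least \(M/8\).
\end{enumerate}

For covariance matrices \(\Sigma,\Sigma'\succeq I\), adding the two directed
divergences gives
\begin{equation}
\label{eq:KL}
\mathrm{KL}\bigl(N(0,\Sigma),N(0,\Sigma')\bigr)
\le\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2
\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
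\end{equation}

\subsection{The unrestricted risk controls local entropy}

For \(d\ge1\), let \(H_d(\delta)\) be the logarithm of the largest size of a
subset of \(\cF\) whose distinct elements are at \(L^2\) distances between
\(\delta\) and \(d\delta\). The next lemma adapts a standard argument
\cite{YB,PN} to our model.

\begin{lemma}
\label{lem:local}
There is \(\epsilon>0\) with \(\epsilon^2\le cd^2(R_n+1/n)\) such that
\(H_d(\delta)\le n\epsilon^2\) for all \(\delta\ge\epsilon\).
\end{lemma}

\begin{proof}
For \(C\in\cF\), take a centred Gaussian process, the uniform design, and
Gaussian errors of variance \(L+1-C(t,t)\ge1\). This law belongs to
\(\mathcal P\). Given the times, a subject's covariance matrix is \(\succeq I\)
and has diagonal \(L+1\). By \eqref{eq:KL}, the divergence between two such
samples is at most \(\frac12n\EE N^2\|C-C'\|_2^2\).

Put \(\delta_0^2=16(R_n+1/n)\) and let \(\delta\ge\delta_0\). Take a set counted
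by \(H_d(\delta)\) and contract it towards one of its points by the factor
\(\delta_0/\delta\). By convexity it stays in \(\cF\). Round an estimator of risk
at most \(R_n+1/n\) to the nearest point of the contracted set. By Markov's
inequality, this test errs with probability at most \(1/4\). Hence (T4) gives
\(H_d(\delta)\le\frac43(cnd^2\delta_0^2+\log2)\). Take \(\epsilon\) to be a large
multiple of \(d\delta_0\).
\end{proof}

\section{Coordinate equivariance with prescribed sensitivity}
\label{sec:upper}

We split the sample into a part that no increasing change of time alters, and a
vector of logarithmic spacings, the \emph{chart}. A diffeomorphism moves the
chart by an amount controlled by its curvature. From the invariant part we build
a Lipschitz map from charts to covariance matrices, and we evaluate this map at
the observed chart.

\subsection{Quantile bins and charts}

Let \(m=\lfloor n/6\rfloor\). Subjects \(1,\dots,m\) form the \emph{main} group,
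the next \(m\) the \emph{knot} group, and the next \(4m\) the \emph{donor} group.
Let \(K=\lceil\sqrt n\rceil\). Lemmas~\ref{lem:knots} and \ref{lem:mean} hold,
with the same proofs, for any \(2\le K\le\lceil\sqrt n\rceil\).

For \(1\le k<K\), let \(\hat t_k\) be the \(\lceil km/K\rceil\)-th smallest of
the times \(T_{i1}\) in the knot group. Put \(\hat t_0=0\) and \(\hat t_K=1\). If
two knots coincide, all our estimators return zero. This event has probability
zero and is preserved by increasing homeomorphisms. Otherwise define the bins
\(I_k=(\hat t_{k-1},\hat t_k]\), with \(0\) added to \(I_1\). Let \(\Delta_k\) be
their lengths and \(w_k=\int_{I_k}f\) their masses, and put
\[
\cE=\{1/(2K)\le w_k\le2/K\text{ for all }k\}.
\]

\begin{lemma}
\label{lem:knots}
We have \(\PP(\cE^c)\le2Ke^{-cn/K}\) and
\(\EE\max_k|\hat t_k-Q(k/K)|^2\le c/n\).
\end{lemma}

\begin{proof}
The mass \(w_k\) has the law of the \(j\)-th of \(m\) uniform order statistics,
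for some \(j\) with \(|j-m/K|\le2\). Thus
\(\PP(w_k>2/K)=\PP\{\mathrm{Bin}(m,2/K)<j\}\) and
\(\PP(w_k<1/(2K))=\PP\{\mathrm{Bin}(m,1/(2K))\ge j\}\). Chernoff's bound gives
the first claim. If \(F_m\) is the empirical distribution function of the knot
group's first times, then \(a|\hat t_k-Q(k/K)|\le\|F_m-F\|_\infty+1/m\). The DKW
inequality gives the second claim.
\end{proof}

The observed chart is \(\hat x=(\log(K\Delta_k))_{k\le K}\). For
\(x\in\mathbb R^K\), define its knot vector \(t(x)\) and a Euclidean seminorm by
\[
t_k(x)=\frac1K\sum_{j\le k}e^{x_j},\qquad
|x|_*^2=K\sum_{k<K}(x_{k+1}-x_k)^2 .
\]
On \(\cE\), the chart \(\hat x\) lies in the compact set
\[
\cX=\{x:\ t_K(x)=1,\ \ 1/(2b)\le e^{x_k}\le2/a\text{ for all }k\}.
\]

\begin{lemma}[Geometry of charts]
\label{lem:chart}
Let \(\bar\Delta=\max_k\Delta_k\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If the sample is transported by an increasing \(C^2\) diffeomorphism
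\(\psi\), its chart \(\hat x^{(\psi)}\) satisfies
\(|\hat x^{(\psi)}-\hat x|_*\le(2K\bar\Delta)^{1/2}\|\psi''/\psi'\|_2\).
\item For \(x\in\cX\) and \(R,\delta>0\),
\[
\log\cN\bigl(\delta,\{t(x'):x'\in\cX,\ |x'-x|_*\le R\}\bigr)
\le c(R/\delta)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Affine normalization of the image does not change \(\psi''/\psi'\), so assume
\(\psi(E)=E\). The new knots are \(\psi(\hat t_k)\). By the mean value theorem,
\(\hat x^{(\psi)}_k-\hat x_k=\log\psi'(\xi_k)\) for some \(\xi_k\in I_k\). By
Cauchy--Schwarz,
\[
\{\log\psi'(\xi_{k+1})-\log\psi'(\xi_k)\}^2
\le2\bar\Delta\int_{\xi_k}^{\xi_{k+1}}(\psi''/\psi')^2 .
\]
Sum over \(k\).

(ii) Put \(v_k=e^{x'_k-x_k}-1\) and \(v_0=v_1\). Then \(|v|_*\le(4b/a)R\). The
polynomial \(\chi(u)=1-4u+3u^2\) satisfies \(\chi(0)=1\), \(\chi(1)=0\),
\(\int_0^1\chi=0\) and \(\int_0^1\chi'^2=4\). Write \(t_k=t_k(x)\), and define
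\(g\) by \(g(0)=0\) and
\[
g'(t)=v_k+(v_{k-1}-v_k)\,\chi\Bigl(\frac{t-t_{k-1}}{t_k-t_{k-1}}\Bigr),
\qquad t_{k-1}\le t\le t_k .
\]
The derivative \(g'\) is continuous, and
\(g(t_k)=\sum_{j\le k}v_j(t_j-t_{j-1})=t_k(x')-t_k\). In particular \(g(1)=0\).
Also
\[
\|g''\|_2^2=4\sum_k\frac{(v_k-v_{k-1})^2}{t_k-t_{k-1}}\le8b|v|_*^2\le cR^2.
\]
Apply the second part of (T1).
\end{proof}

\subsection{The mean step}

We remove the mean by differencing. For each bin \(I_k\), list the responses
\(Y_{i1}\) of the donors with \(T_{i1}\in I_k\), in order of subject index. Then
go through the main subjects with \(N_i\ge2\). If \(T_{i1}\in I_k\) and
\(T_{i2}\in I_l\), take the next unused entry \(Y_i'\) of list \(k\), then the
next unused entry \(Y_i''\) of list \(l\), and set
\[
\ell_i=(k,l),\qquad Z_i=(Y_{i1}-Y_i')(Y_{i2}-Y_i'').
\]
An exhausted list supplies zeros. If \(N_i=1\), put \(\ell_i=\varnothing\) and
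\(Z_i=0\). The \emph{reduced data} \((\ell_i,Z_i)_{i\le m}\) are unchanged by
every increasing homeomorphism of time.

Let \(\Gamma^0_{kl}\) be the average of \(C\) over \(I_k\times I_l\) with weight
\(f(s)f(t)\).

\begin{lemma}
\label{lem:mean}
Condition on knots in \(\cE\). Outside an event of probability at most
\(2Ke^{-cn/K}\), the reduced data coincide with i.i.d.\ pairs satisfying
\begin{equation}
\label{eq:reduced}
\PP\{\ell=(k,l)\}=pw_kw_l,\qquad
\EE\{Z\mid\ell=(k,l)\}=\Gamma^0_{kl},\qquad
\EE(Z^2\mid\ell)\le16B .
\end{equation}
\end{lemma}

\begin{proof}
Let \(\nu_k\) be the law of \(Y\) given \(T\in I_k\), and let \(\mu_k\) be its
mean. Extend list \(k\) indefinitely by independent draws from \(\nu_k\).
Conditioning on the donors' bins shows that the extended lists are independent
i.i.d.\ sequences. They are independent of the main group. Given that group, the
positions read are fixed and distinct. The pairs formed from the extended lists
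are therefore i.i.d.

Given \(\ell_i=(k,l)\), the two times are independent, so \(Y_{i1}Y_{i2}\) has
mean \(\Gamma^0_{kl}+\mu_k\mu_l\). The other three products in \(Z_i\) contribute
\(-\mu_k\mu_l\) in total. Each factor of \(Z_i\) has fourth moment at most
\(16B\), and Cauchy--Schwarz completes \eqref{eq:reduced}.

The demand on list \(k\) is at most a \(\mathrm{Bin}(2m,w_k)\) variable, and its
length is \(\mathrm{Bin}(4m,w_k)\). Comparing both with \(3mw_k\) bounds the
probability that a list is exhausted.
\end{proof}

All our estimators are bounded by \(L\). In risk calculations we may thus work on
\(\cE\) and with the i.i.d.\ pairs \eqref{eq:reduced}, at a cost of at most
\(c/n\).

\subsection{The estimator}

For \(K\times K\) matrices put \(\|\Gamma\|^2=K^{-2}\sum_{k,l}\Gamma_{kl}^2\). Let
\(\mathcal S\) be the closed convex set of symmetric nonnegative definite
matrices with entries in \([-L,L]\). It contains \(\Gamma^0\) and all the matrices
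\[
\Gamma(C,x)=\bigl(C(t_k(x),t_l(x))\bigr)_{k,l\le K},
\qquad C\in\cF,\ x\in\cX .
\]
By (A4),
\begin{equation}
\label{eq:knot-lip}
\max_{k,l}|\Gamma(C,x)_{kl}-\Gamma(C,x')_{kl}|\le2L\|t(x)-t(x')\|_\infty .
\end{equation}
The cells of a chart in \(\cX\) have sides of order \(1/K\), and \(C\) varies by
at most \(c/K\) on each. So there is a constant \(c_1\ge1\) such that
\begin{equation}
\label{eq:norms}
\begin{aligned}
\|\Gamma(C,x)-\Gamma(C',x)\|&\le c_1(\|C-C'\|_2+1/K),\\
\|C-C'\|_2&\le c_1(\|\Gamma(C,x)-\Gamma(C',x)\|+1/K).
\end{aligned}
\end{equation}
Fix the constants
\[
\sigma=\frac{\sqrt p}{16},\quad \zeta=\frac\sigma{2c_1},\quad
d=\frac{c_1(4L+7)}\zeta,\quad V=32(16B+L^2),\quad \tau=\frac{576V}p .
\]

The estimator has two inputs: a number \(\lambda\in[0,1]\) and a deterministic
finite set \(\cX_0\subset\cX\). Let \(\cF_0\subset\cF\) be a finite \(1/K\)-net
in supremum norm. A \emph{candidate} is a pair
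\(z=(C_z,x_z)\in\cF_0\times\cX_0\), with matrix \(\Gamma_z=\Gamma(C_z,x_z)\).

For each \(r\in2^{\mathbb Z}\), fix a maximal \(\zeta r\)-separated subset of
\(\cF\) in \(L^2\); it is finite by (T1). Let \(\pi_r\) be a nearest-point map
onto it, and put \(\Gamma_z^r=\Gamma(\pi_rC_z,x_z)\). Let \(\phi\) denote
truncation to \([-\tau,\tau]\), and define
\[
h_{\Gamma,\Gamma'}(\ell,Z)=(Z-\Gamma'_\ell)^2-(Z-\Gamma_\ell)^2,
\qquad h_{\Gamma,\Gamma'}(\varnothing,Z)=0 .
\]
If \(r<\|\Gamma_z-\Gamma_{z'}\|\le2r\), we say that \(z\) \emph{beats} \(z'\) when
\[
\frac1m\sum_{i\le m}\phi\bigl(h_{\Gamma_z^r,\Gamma_{z'}^r}(\ell_i,Z_i)\bigr)>0.
\]
If \(\Gamma_z=\Gamma_{z'}\), neither beats the other. Define the \emph{slack}
\[
\rho_z=\max\bigl\{\|\Gamma_z-\Gamma_{z'}\|-\lambda|x_z-x_{z'}|_*:\
z\text{ does not beat }z'\bigr\}.
\]
Taking \(z'=z\) shows that \(\rho_z\ge0\). The test statistic is antisymmetric,
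so two candidates never beat each other. Consequently, on every sample,
\begin{equation}
\label{eq:coarse}
\|\Gamma_z-\Gamma_{z'}\|\le\lambda|x_z-x_{z'}|_*+\max(\rho_z,\rho_{z'})
\quad\text{for all }z,z'.
\end{equation}

\begin{lemma}[Extension with slack]
\label{lem:extension}
There is a map \(\Phi:\mathbb R^K\to\mathcal S\) such that
\[
\|\Phi(x)-\Phi(x')\|\le2\lambda|x-x'|_*\ \text{ for all }x,x',
\qquad
\|\Phi(x_z)-\Gamma_z\|\le4\rho_z\ \text{ for all }z .
\]
\end{lemma}

\begin{proof}
Go through the candidates in order of increasing slack. Keep \(z\) if
\(\lambda|x_z-x_{z'}|_*>\rho_z\) for every \(z'\) kept earlier. By
\eqref{eq:coarse}, the map \(x_z\mapsto\Gamma_z\) is \(2\lambda\)-Lipschitz on
the kept candidates. Extend it by (T3), applied on the quotient of
\(\mathbb R^K\) by the constant vectors. Then compose with the nearest-point
projection onto \(\mathcal S\), which is \(1\)-Lipschitz.

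For a kept candidate, \(\Phi(x_z)=\Gamma_z\). If \(z\) is not kept, some kept
\(z'\) has \(\rho_{z'}\le\rho_z\) and \(\lambda|x_z-x_{z'}|_*\le\rho_z\). Hence
\[
\|\Phi(x_z)-\Gamma_z\|
\le\|\Phi(x_z)-\Phi(x_{z'})\|+\|\Gamma_{z'}-\Gamma_z\|\le4\rho_z .\qedhere
\]
\end{proof}

There are finitely many possible tables of comparison outcomes. Fix one \(\Phi\)
for each table. Then \(\Phi\) is a measurable function of the reduced data alone.

\begin{definition}
\label{def:estimator}
The estimator with inputs \((\lambda,\cX_0)\) is
\(\hC(s,t)=\Phi(\hat x)_{kl}\) for \((s,t)\in I_k\times I_l\).
\end{definition}

\subsection{Its defect and its risk}

\begin{proposition}[Pathwise defect]
\label{prop:defect}
On every sample and for every increasing \(C^2\) diffeomorphism,
\[
D_\psi\le\sqrt8\,\lambda\,(K\bar\Delta)^{3/2}\|\psi''/\psi'\|_2 .
\]
If \(\lambda=0\), then \(\hC^{(\psi)}(\psi(s),\psi(t))=\hC(s,t)\) for all \(s,t\)
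and every increasing homeomorphism \(\psi\).
\end{proposition}

\begin{proof}
Transport maps each bin to the corresponding new bin and leaves \(\Phi\)
unchanged. On \(I_k\times I_l\), the two estimates therefore differ by
\(\{\Phi(\hat x^{(\psi)})-\Phi(\hat x)\}_{kl}\). If \(\lambda=0\), then \(\Phi\)
is constant. In general each cell has area at most \(\bar\Delta^2\), so
\(D_\psi\le K\bar\Delta\cdot2\lambda|\hat x^{(\psi)}-\hat x|_*\). Apply
Lemma~\ref{lem:chart}(i).
\end{proof}

\begin{proposition}[Risk]
\label{prop:risk}
Let \(P\in\mathcal P\), \(J\ge1\) and \(\epsilon>0\). Assume:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item for all \(x\in\cX_0\), \(r\ge\sqrt{J/n}\) and \(0<\delta\le r\),
\[
\log\cN\bigl(\delta,\{t(x'):x'\in\cX_0,\ \lambda|x'-x|_*\le2r\}\bigr)
\le cJr/\delta;
\]
\item some \(x_*\in\cX_0\), depending only on \(P\) and the knots, satisfies
\[
\EE\bigl[\{\|t(x_*)-t(\hat x)\|_\infty+\lambda|x_*-\hat x|_*\}^2
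\mathbf 1_{\cE}\bigr]\le c/n;
\]
\item \(H_d(\delta)\le n\epsilon^2\) for all \(\delta\ge\epsilon\).
\end{enumerate}
Then \(\EE_P\|\hC-C\|_2^2\lesssim\epsilon^2+J/n\).
\end{proposition}

\begin{proof}
Put \(\bar\epsilon^2=\epsilon^2+J/n\), so that
\(\bar\epsilon\ge n^{-1/2}\ge1/K\). Condition on knots in \(\cE\). Choose
\(C_*\in\cF_0\) with \(\|C_*-C\|_\infty\le1/K\). Let \(z_*=(C_*,x_*)\), and
abbreviate its matrices and slack to \(\Gamma_*\), \(\Gamma_*^r\) and \(\rho_*\).
By (A4) and \eqref{eq:knot-lip},
\begin{equation}
\label{eq:eta}
\eta:=\|\Gamma_*-\Gamma^0\|\le c\{1/K+\|t(x_*)-t(\hat x)\|_\infty\}.
\end{equation}
Let \(r_0\) be the least element of \(2^{\mathbb Z}\) that is at least
\(A(\bar\epsilon+\eta)\), where \(A\) is a large constant. For \(r\ge r_0\) in
\(2^{\mathbb Z}\), consider the shell
\[
\mathcal Z_r=\{z:\ r<\|\Gamma_z-\Gamma_*\|\le2r,\ \lambda|x_z-x_*|_*\le2r\}.
\]
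We show that \(z_*\) beats the whole shell with probability at least
\(1-e^{-cnr^2}\).

\paragraph{Step 1: the expected margin.}
By \eqref{eq:norms}, \(\|\Gamma_z^r-\Gamma_z\|\le\sigma r/2+c_1/K\) for every
candidate. For \(A\) large this gives
\(\|\Gamma_z^r-\Gamma_z\|+\eta\le\sigma r\). Thus, for \(z\in\mathcal Z_r\),
\begin{equation}
\label{eq:shell}
\|\Gamma_*^r-\Gamma^0\|\le\sigma r,\qquad
\|\Gamma_z^r-\Gamma^0\|\ge r/2,\qquad
\|\Gamma_z^r-\Gamma_*^r\|\le3r .
\end{equation}
Write \(h_z=h_{\Gamma_*^r,\Gamma_z^r}\). The cell probabilities in
\eqref{eq:reduced} lie between \(p/(4K^2)\) and \(4/K^2\). Therefore
\[
\EE h_z\ge\frac p4\|\Gamma_z^r-\Gamma^0\|^2-4\|\Gamma_*^r-\Gamma^0\|^2
\ge\frac{3pr^2}{64}.
\]
The factorization
\(h_{\Gamma,\Gamma'}=(\Gamma_\ell-\Gamma'_\ell)(2Z-\Gamma_\ell-\Gamma'_\ell)\)
gives \(\EE h_z^2\le V\|\Gamma_z^r-\Gamma_*^r\|^2\le9Vr^2\). Since
\(|u-\phi(u)|\le u^2/\tau\), we obtain
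\begin{equation}
\label{eq:margin}
\EE\phi(h_z)\ge pr^2/32,\qquad \EE\phi(h_z)^2\le9Vr^2 .
\end{equation}

\paragraph{Step 2: counting the rounded covariances.}
By (a), there are at most \(e^{cJ}\) charts \(x\in\cX_0\) such that each
\(z\in\mathcal Z_r\) has \(\|t(x_z)-t(x)\|_\infty\le r\) for one of them. Assign
\(z\) to such a chart. By \eqref{eq:knot-lip} and \eqref{eq:shell},
\[
\|\Gamma(\pi_rC_z,x)-\Gamma_*^r\|\le(2L+3)r .
\]
If \(z\) and \(z'\) are assigned to the same chart, \eqref{eq:norms} gives
\[
\|\pi_rC_z-\pi_rC_{z'}\|_2\le c_1(4L+7)r=d\zeta r .
\]
Distinct values of \(\pi_r\) are at least \(\zeta r\) apart, and
\(\zeta r\ge\epsilon\) for \(A\) large. By (c),
\begin{equation}
\label{eq:count}
\log\#\{\pi_rC_z:z\in\mathcal Z_r\}\le cJ+n\epsilon^2\le cn\bar\epsilon^2 .
\end{equation}

\paragraph{Step 3: uniform deviations.}
Suppose that \(\pi_rC_z=\pi_rC_{z'}\) and
\(\|t(x_z)-t(x_{z'})\|_\infty\le\delta\). Then
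\[
|\phi(h_z)-\phi(h_{z'})|\le4L\delta(|Z|+L),
\]
and the right side has \(L^2\) norm at most \(c\delta\). By (a) and
\eqref{eq:count}, the class \(\mathcal G=\{\phi(h_z):z\in\mathcal Z_r\}\) thus
satisfies
\[
1+\log N_{[\,]}(u,\mathcal G,L^2)\le cn\bar\epsilon^2(1+r/u),\qquad u>0 .
\]
Apply (T2) with \(v=4\sqrt Vr\). We get
\(\mathcal J\le cr\sqrt n\,\bar\epsilon\), and hence
\(\EE U\le c(r\bar\epsilon+\bar\epsilon^2)\le cr^2/A\). Take \(A\) large and
\(y=c'nr^2\) with \(c'\) small. Then \(\PP(U\ge pr^2/32)\le e^{-c'nr^2}\). When
\(U<pr^2/32\), \eqref{eq:margin} shows that \(z_*\) beats all of
\(\mathcal Z_r\).

\paragraph{Step 4: from slack to risk.}
If \(\rho_*>r_0\), a candidate attaining the maximum in the definition of
\(\rho_*\) lies in some \(\mathcal Z_r\) with \(r\ge r_0\). It is not beaten by
\(z_*\), and \(\rho_*\le2r\). Since \(nr_0^2\ge1\), Step~3 yields
\[
\EE(\rho_*^2\mid\text{knots})
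\le r_0^2+\sum_{j\ge0}4^{j+1}r_0^2e^{-c'4^j}\le cr_0^2 .
\]
By Lemma~\ref{lem:extension},
\(\|\Phi(\hat x)-\Gamma^0\|\le2\lambda|\hat x-x_*|_*+4\rho_*+\eta\). On \(\cE\)
we also have \(\|\hC-C\|_2\le c\{\|\Phi(\hat x)-\Gamma^0\|+1/K\}\). Square,
integrate over the knots, and use \eqref{eq:eta} and (b).
\end{proof}

\begin{theorem}[Attainability]
\label{thm:upper}
Under \textup{(A1)--(A4)}, the estimators described in
Theorem~\ref{thm:main}(i) exist.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:local} gives condition (c) with \(\epsilon^2\lesssim R_n+1/n\). We
verify (a) and (b) for two choices of inputs.

\emph{Positive sensitivity.} By Lemma~\ref{lem:knots},
\(8\EE(K\bar\Delta)^3\le8(2/a)^3+8K^3\PP(\cE^c)\le c_2^2\) for a constant
\(c_2\ge1\). For \(\Lambda>0\) put
\[
\lambda=\Lambda/c_2,\qquad J=\lambda^{-1/2},\qquad
W=\sqrt8(K\bar\Delta)^{3/2}/c_2 .
\]
Let \(\cX_0\) be a finite \(1/K\)-net of \(\cX\) for the metric
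\(\|t(x)-t(x')\|_\infty+|x-x'|_*\). Then (b) holds with \(x_*\) a net point
nearest to \(\hat x\). Lemma~\ref{lem:chart}(ii) bounds the entropy in (a) by
\(c\{r/(\lambda\delta)\}^{1/2}\le cJr/\delta\). The risk is therefore
\(\lesssim R_n+1/(n\sqrt\Lambda)\), and Proposition~\ref{prop:defect} gives the
defect bound.

\emph{Zero sensitivity.} Put \(\lambda=0\) and \(J=n^{1/(2\gamma+3)}\). Take a
finite \(1/K\)-net, in supremum norm, of the quantile functions allowed by (A2).
Let \(\cX_0\) consist of the charts with knots \((\widetilde Q(k/K))_k\), for
\(\widetilde Q\) in this net. These charts belong to \(\cX\), and (b) follows
from Lemma~\ref{lem:knots}.

The distribution functions allowed by (A2) lie in a \((1+\gamma)\)-H\"older ball,
and \(\|Q-\widetilde Q\|_\infty\le\|F-\widetilde F\|_\infty/a\). By (T1), the
entropy in (a) is at most \(c\delta^{-1/(1+\gamma)}\). This is at most
\(cJr/\delta\), because \(r\ge\sqrt{J/n}\) means \(r^{-1/(1+\gamma)}\le J\). The
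risk is therefore \(\lesssim R_n+n^{-(2\gamma+2)/(2\gamma+3)}\), and the
estimator commutes with all increasing homeomorphisms.

Use the construction that corresponds to the smaller term in \(e_n(\Lambda)\).
\end{proof}

\begin{remark}[Reversing time]
\label{rem:reversal}
Suppose that \(\cF\) is closed under \(C\mapsto C(1-\cdot,1-\cdot)\), as H\"older
balls are. Compute the estimate from the reflected sample, reflect it back, and
average it with \(\hC\). The average commutes with reflection and obeys the same
risk bound. An increasing \(\psi:E\to E\) acts on the reflected sample as
\(t\mapsto1-\psi(1-t)\), which has the same curvature norms. So the defect bound
persists, with \(W\) averaged over the two samples. A decreasing map is an
increasing map followed by a reflection. Part (i) therefore extends to decreasing
\(\psi\), and for \(\Lambda=0\) to all homeomorphisms.
\end{remark}

\section{The curvature obstruction for arbitrary estimators}
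\label{sec:lower}

The lower bound keeps the covariance fixed and varies the design. Each design is
transported to the uniform one by its own distribution function. An accurate
estimator with small defect would then identify the design from the transported
sample, which carries too little information about it.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:main} there is \(\Lambda_0\in(0,1]\) such that, for
\(0\le\Lambda\le\Lambda_0\), every estimator of sensitivity at most \(\Lambda\)
has risk at least \(c\,e_n(\Lambda)\). This holds already for the centred
Gaussian process with the known covariance \(C_0\), standard normal errors, and
\(C^\infty\) changes of time. In particular
\(R_n(\Lambda)\gtrsim R_n+e_n(\Lambda)\).
\end{theorem}

\begin{proof}
By (A5) and the symmetry of \(C_0\), there are disjoint nondegenerate closed
intervals \(I,I'\subset(0,1)\) with \(|\partial_1C_0|\ge c\) on \(I\times I'\).
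Let \(M\) be an integer with \(32\le M\le n^{1/(2\gamma+3)}\). Put
\(\theta=\alpha\sqrt{M/n}\), where \(\alpha\) is a small constant.

\paragraph{Step 1: the designs.}
Divide \(I\) into \(M\) equal intervals. Fix a nonzero \(C^\infty\) function
supported in \((0,1)\), and let \(\varphi_j\) be its copy of the same height on
the \(j\)-th interval. Let \(\Omega\subset\{0,1\}^M\) be the set in (T4). For
\(\omega\in\Omega\) put
\[
Q_\omega(u)=u+\theta\sum_{j\le M}\omega_j\varphi_j(u),\qquad
\psi_\omega=Q_\omega^{-1},\qquad f_\omega=\psi_\omega' .
\]
We have \(\theta M^{1+\gamma}\le\alpha\). For \(\alpha\) small, \(Q_\omega\) is
therefore a \(C^\infty\) diffeomorphism of \(E\) that preserves \(I\) and is the
identity outside \(I\).

On each perturbed interval, \(Q_\omega\) is a rescaled copy of the identity plus
\(c\theta M\) times a fixed bump. The inverse of that map differs from the
identity by \(O(\theta M)\) in every \(C^k\) norm. Scaling back gives
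\(\|(f_\omega-1)^{(k)}\|_\infty=O(\theta M^{1+k})\) for each fixed \(k\ge0\). By
interpolation, for \(\gamma>0\) the \(\gamma\)-H\"older norm of \(f_\omega-1\) is
at most \(c\theta M^{1+\gamma}\le c\alpha\). So \(f_\omega\) satisfies (A2) for
\(\alpha\) small, and
\begin{equation}
\label{eq:curv}
\kappa_{\psi_\omega}\le c_3\theta M^2 .
\end{equation}
Let \(P_\omega\in\mathcal P\) be the Gaussian law in the statement with design
density \(f_\omega\).

\paragraph{Step 2: the transported samples.}
Transporting a \(P_\omega\)-sample by \(\psi_\omega\) gives uniform times and
covariance \(C_\omega(u,v)=C_0(Q_\omega(u),Q_\omega(v))\). We have
\(\|C_\omega-C_{\omega'}\|_\infty\le c\theta\). By \eqref{eq:KL}, the transported
samples have pairwise divergences at most \(cn\theta^2=c\alpha^2M\). On the other
hand, integrating over \(I\times I'\) gives, for \(\omega\ne\omega'\),
\[
\|C_\omega-C_{\omega'}\|_2^2\ge c\int_I(Q_\omega-Q_{\omega'})^2\ge c'\theta^2 .
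\]
Since \(\log|\Omega|\ge(M/8)\log2\ge4\log2\), the error probability in (T4) is at
least \(1/2\) for \(\alpha\) small. Apply this to the test that rounds the
estimate to the nearest \(C_\omega\). For some \(\omega\),
\begin{equation}
\label{eq:fano}
\EE_{P_\omega}\|\hC^{(\psi_\omega)}-C_\omega\|_2^2\ge c\theta^2 .
\end{equation}

\paragraph{Step 3: returning to the original coordinate.}
Changing variables and using \(f_\omega\le b\) gives
\[
\|\hC^{(\psi_\omega)}-C_\omega\|_2\le b\,(D_{\psi_\omega}+\|\hC-C_0\|_2).
\]
By \eqref{eq:curv}, \eqref{eq:fano} and Minkowski's inequality,
\[
\bigl(\EE_{P_\omega}\|\hC-C_0\|_2^2\bigr)^{1/2}\ge(c_4-c_3\Lambda M^2)\,\theta
\]
for a constant \(c_4>0\). Choose
\[
M=\Bigl\lfloor\min\bigl\{(c_4/(2c_3\Lambda))^{1/2},\
n^{1/(2\gamma+3)}\bigr\}\Bigr\rfloor .
\]
This is at least \(32\) when \(\Lambda_0\) is small and \(n_0\) is large. The
risk is then at least \(c_4^2\theta^2/4\asymp M/n\asymp e_n(\Lambda)\). The last
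claim follows because \(R_n(\Lambda)\ge R_n\).
\end{proof}

Let \(\cF^\beta\) be the set of covariances that satisfy the bounds in (A4) and
have \(\beta\)-H\"older norm at most \(L\).

\begin{corollary}
\label{cor:holder}
Let \(\cF=\cF^\beta\) with \(\beta\ge1\), and let \(\Lambda_n\in[0,\Lambda_0]\).
Then \(R_n(\Lambda_n)=O(n^{-\beta/(\beta+1)})\) if and only if
\(\beta\le2\gamma+2\) or \(\liminf_nn^{2/(\beta+1)}\Lambda_n>0\).
\end{corollary}

\begin{proof}
The class is convex and contains a small positive multiple of
\(\cos2\pi(s-t)\). By (T1), \(H_d(\delta)\le c\delta^{-2/\beta}\). So condition
(c) of Proposition~\ref{prop:risk} holds with
\(\epsilon^2\asymp n^{-\beta/(\beta+1)}\). The constructions in
Theorem~\ref{thm:upper}, together with Theorem~\ref{thm:lower}, give
\[
e_n(\Lambda_n)\lesssim R_n(\Lambda_n)\lesssim
n^{-\beta/(\beta+1)}+e_n(\Lambda_n).
\]
The stated condition is equivalent to
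\(e_n(\Lambda_n)=O(n^{-\beta/(\beta+1)})\).
\end{proof}

\section{Symmetry in an unknown coordinate}
\label{sec:symmetry}

Averaging over a group, as in \cite[Theorem 1.1(iv)]{Nembe}, requires knowing the
action in the recorded coordinate. For a known cyclic action of order \(q\) that
preserves the covariance and the design, it gives the rate \((nq)^{-2/3}\) when
\(\beta=2\) and \(q\lesssim n^{1/5}\) \cite[Theorem 4.3]{NembePhase}. An unknown
change of time hides the action. We show that knowing \(q\) is enough.

Let \(\gamma=0\). Let \(\mathcal P_q\) be the model in which \(C\in\cF^2\),
\(C(s+1/q,t+1/q)=C(s,t)\) and \(f(t+1/q)=f(t)\), with addition modulo one on
\([0,1)\). Let \(R_{n,q}(0)\) be its minimax risk at sensitivity zero.

\begin{theorem}
\label{thm:symmetry}
Uniformly in \(1\le q\le n^{1/5}/\log n\), we have
\(R_{n,q}(0)\asymp(nq)^{-2/3}\). The upper bound is attained by an estimator that
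commutes with every homeomorphism.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Use the zero-sensitivity construction, with \(\cF\) the
invariant class and with the net of quantile functions taken among invariant
designs. Condition (b) holds as before.

For an invariant design, \(Q(u)-u\) is Lipschitz, has period \(1/q\) and vanishes
at zero. Rescaling one period to \([0,1]\) and applying (T1) bounds the entropy
in (a) by \(c/(q\delta)\). Thus (a) holds with \(J=(n/q^2)^{1/3}\), since
\(J\sqrt{J/n}=1/q\).

An invariant covariance is determined by its values on \([0,1/q]\times[0,1]\).
Divide this strip into \(q\) squares. On each square, \(C\) is an affine function
with bounded coefficients plus a remainder. After rescaling to the unit square,
the remainder has \(2\)-H\"older norm at most \(cq^{-2}\). By (T1),
\[
H_d(\delta)\le c\{(q\delta)^{-1}+q\log(2+1/\delta)\}.
\]
In the stated range, \(q\log n\le J\). Hence (c) holds with \(\epsilon\) a large
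multiple of \((nq)^{-1/3}\). Proposition~\ref{prop:risk} gives the rate. The
model is closed under reflection, so Remark~\ref{rem:reversal} applies.

\emph{Lower bound.} We use the proof of Theorem~\ref{thm:lower} with
\(\Lambda=0\) and periodic perturbations. Take \(C_0(s,t)=c\cos2\pi(s-t)\),
\(M=\lfloor J\rfloor\) and \(\theta=\alpha\sqrt{M/n}\). Divide \([0,1/(2q)]\) into
\(M\) equal intervals, and let \(\varphi_j\) be the bump on the \(j\)-th one,
repeated with period \(1/q\). Then \(|Q_\omega'-1|\le c\theta qM\le c\alpha\), so
\(P_\omega\in\mathcal P_q\). The divergences are again at most \(c\alpha^2M\).

All the \(Q_\omega\) equal the identity on the union \(S\) of the second halves
of the periods, and \(S\) has measure \(1/2\). Moreover,
\[
|C_0(s,t)-C_0(s',t)|=2c\,|\sin\pi(s-s')|\,|\sin\pi(s+s'-2t)| .
\]
The integral in \(t\) of the last factor squared, over any subset of \(E\) of
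measure \(1/2\), is bounded below by a positive absolute constant. Integrating
over \(E\times S\) therefore gives
\(\|C_\omega-C_{\omega'}\|_2^2\ge c\|Q_\omega-Q_{\omega'}\|_2^2\ge c'\theta^2\).
So \eqref{eq:fano} holds, and the change of variables in Step~3 bounds the risk
below by \(c\theta^2\asymp(nq)^{-2/3}\).
\end{proof}

\section{Consequences for eigenvalues and computation}
\label{sec:consequences}

\subsection{Eigenvalues}

As in \cite{Nembe}, give \(E'\) the push-forward of Lebesgue measure, so that
\(U_\psi g=g\circ\psi^{-1}\) is unitary. Let \(\hat\lambda_j\) and
\(\hat\lambda_j^{(\psi)}\) be the decreasing eigenvalues of the operators with
kernels \(\hC\) and \(\hC^{(\psi)}\).

\begin{corollary}
\label{cor:spectrum}
For the estimator of Theorem~\ref{thm:main}(i), on every sample,
\[
\sum_j(\hat\lambda_j^{(\psi)}-\hat\lambda_j)^2
\le\Lambda^2W^2\|\psi''/\psi'\|_2^2 .
\]
For \(\Lambda=0\), every increasing homeomorphism preserves the eigenvalues and
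conjugates the spectral projectors by \(U_\psi\).
\end{corollary}

\begin{proof}
After conjugation by \(U_\psi\), the two operators are nonnegative, have finite
rank, and are at Hilbert--Schmidt distance \(D_\psi\). By the Hoffman--Wielandt
inequality, this distance bounds the \(\ell^2\) distance of their ordered
eigenvalues. For \(\Lambda=0\) the operators coincide.
\end{proof}

\subsection{An explicit equivariant estimator}

Definition~\ref{def:estimator} requires an exhaustive search. For twice
differentiable covariances there is a direct alternative. Put
\(M=\lceil n^{1/6}\rceil\), and form the bins and the reduced data with
\(K=M^2\). Merge consecutive bins into blocks \(B_1,\dots,B_M\) of \(M\) bins
each. Empty averages below are zero.

\begin{enumerate}[leftmargin=*]
\item Let \(A_{kj}\) be the average of the \(Z_i\) with
\((T_{i1},T_{i2})\in I_k\times B_j\).
\item For each block, take the \(M\times M\) submatrix of \(A\) whose rows are the
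bins of that block. Replace it by a best approximation of rank at most two, given
by a truncated singular value decomposition. Let \(\widetilde A(s,t)\) be the
resulting step function.
\item Let \(\bar A(s,t)\) be the step function of averages of the \(Z_i\) over
the cells \(B_j\times B_{j'}\).
\item Return
\(\widetilde A(s,t)+\widetilde A(t,s)-\frac12\{\bar A(s,t)+\bar A(t,s)\}\),
truncated to \([-L,L]\).
\end{enumerate}
The cost is that of sorting the times and of \(M\) singular value decompositions
of order \(M\).

\begin{theorem}
\label{thm:explicit}
This estimator commutes with every increasing homeomorphism. Assume
\textup{(A1)--(A3)} with \(\gamma=0\), \(C\in\cF^2\), and
\(\EE(Y^8\mid T)\le B'\). Then \(\EE\|\hC-C\|_2^2\le cn^{-2/3}\), where \(c\) may
also depend on \(B'\).
\end{theorem}

\begin{proof}
The value on each \(I_k\times I_l\) depends only on the reduced data, which
proves equivariance. For the risk, condition on knots in \(\cE\) and use the
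i.i.d.\ pairs of Lemma~\ref{lem:mean}. They now satisfy
\(\EE(Z^4\mid\ell)\le c\). By Chernoff's bound, outside an event of probability
\(O(1/n)\) every cell \(I_k\times B_j\) contains at least \(\nu=cn/M^3\) pairs.
The expectations below are restricted to the complement of that event.

Let \(P_1\) and \(P_2\) average over bins and blocks respectively, with weight
\(f\). We have the identity
\[
I-P_1\otimes P_2-P_2\otimes P_1+P_2\otimes P_2
=(I-P_1\otimes P_1)+(P_1\otimes P_1)\{(I-P_2)\otimes(I-P_2)\}.
\]
Applied to \(C\), the first term on the right is uniformly \(O(M^{-2})\). The
second is an average of differences \(C(s,t)-C(s',t)-C(s,t')+C(s',t')\) with
\(|s-s'|,|t-t'|\le c/M\), so it is \(O(M^{-2})\) too. Conditioning on the coarse
cells of the pairs gives \(\EE\|\bar A-(P_2\otimes P_2)C\|_2^2\le cM^2/n\). Since
\(C\) is symmetric, it remains to prove
\begin{equation}
\label{eq:svd}
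\EE\|\widetilde A-(P_1\otimes P_2)C\|_2^2\le c(M^2/n+M^{-4}).
\end{equation}

Condition on the cell \(I_k\times B_j\) of each pair. Fix a block and a point
\(s_0\) in it. For \(s\) in that block,
\[
C(s,t)=C(s_0,t)+(s-s_0)\partial_1C(s_0,t)+O(M^{-2}).
\]
The corresponding submatrix of \(A\) is thus \(G+R+\Xi\), where \(G+R\) is its
expectation, \(\operatorname{rank}G\le2\) and \(\|R\|_F\le c/M\). The entries
\(\xi_{kj}\) of \(\Xi\) are independent and centred, with
\(\EE\xi_{kj}^2\le c/\nu\) and \(\EE\xi_{kj}^4\le c/\nu^2\). For matrices with
independent centred entries, Lata\l a's inequality \cite{Latala} and the
Hoffmann-J\o rgensen inequality \cite[Theorem 6.20]{LT} state that
\begin{align*}
\EE\|\Xi\|_{\rm op}&\le c\Bigl\{\max_k\Bigl(\sum_j\EE\xi_{kj}^2\Bigr)^{1/2}
+\max_j\Bigl(\sum_k\EE\xi_{kj}^2\Bigr)^{1/2}
+\Bigl(\sum_{k,j}\EE\xi_{kj}^4\Bigr)^{1/4}\Bigr\},\\
\EE\|\Xi\|_{\rm op}^2&\le c\bigl\{(\EE\|\Xi\|_{\rm op})^2
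+\EE\max_{k,j}\xi_{kj}^2\bigr\}.
\end{align*}
Since \(\EE\max\xi_{kj}^2\le(\sum\EE\xi_{kj}^4)^{1/2}\), these give
\(\EE\|\Xi\|_{\rm op}^2\le cM/\nu\).

The truncated decomposition \(\widetilde G\) is a best rank-two approximation in
operator norm, and \(\widetilde G-G\) has rank at most four. Hence
\[
\|\widetilde G-G\|_F\le2\|\widetilde G-G\|_{\rm op}\le4\|R+\Xi\|_{\rm op},
\]
so that \(\EE\|\widetilde G-G-R\|_F^2\le c(M^4/n+M^{-2})\). There are \(M\)
blocks, and each cell has area at most \(cM^{-3}\). This proves \eqref{eq:svd}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Related literature.}
The defect, the curvature \(\kappa_\psi\) and the question of its statistical
price come from \cite{Nembe}. The companion paper \cite{NembePhase} shows that a
fixed diffeomorphism with transported bandwidth does not move the sparse--dense
threshold. Smoothing on ranks goes back to Yang \cite{Yang} and Stute
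\cite{Stute}; see \cite{Biau} for invariant regression rules. The problem on the
rank scale is one of estimating a composite function, for which additive risk
bounds are familiar \cite{JLT,BB}. Minimax risk under a constraint of algorithmic
stability is studied in \cite{CLB}.

Several ingredients of our proofs are established ideas. Estimation by pairwise
tests and local entropy is due to Le Cam and Birg\'e \cite{LeCam,Birge}; recent
versions for regression are \cite{LM,PN,LN}. Truncated loss differences appear in
\cite{AC}, removal of the mean by differencing in \cite{Rice}, and the
combination of fine and coarse grids in \cite{Smolyak}. Lipschitz extension has
been used to stabilize private statistics \cite{KNRS} and nonlinear approximation
\cite{CDPW}. What is specific here is to compare covariance--chart pairs using
invariant data only, and to extend over charts in a Euclidean seminorm that
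curvature controls.

\paragraph{What the paper establishes.}
A defect of at most \(\Lambda\kappa_\psi\) costs an additive term
\(e_n(\Lambda)\) in minimax risk. The order of this term is the same for every
covariance class in Assumption~\ref{ass:main}, and the bounds have no logarithmic
gap. At the accuracy of local-linear smoothing, the affine restriction of
\cite{Nembe} can be removed by changing the estimator. At any accuracy of smaller
order than \(e_n(0)\), some dependence on the clock is necessary.

\paragraph{Open questions.}
Our estimators use two observations per subject, so the frontier for a growing
number of visits remains to be found. We have not treated adaptation to unknown
\(\cF\), \(\gamma\) or \(q\). We also do not know whether the whole frontier can
be attained in polynomial time; Theorem~\ref{thm:explicit} covers
\(\Lambda=0\) and \(\beta=2\) at the rate \(n^{-2/3}\).

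\begin{thebibliography}{99}\small
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares
regression. \emph{Ann. Statist.} 39, 2011.
\bibitem{BB} Y. Baraud and L. Birg\'e. Estimating composite functions by model
selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
\bibitem{Biau} G. Biau, L. Devroye, V. Dujmovi\'c and A. Krzy\.zak. An affine
invariant \(k\)-nearest neighbor regression estimate. arXiv:1201.0586, 2012.
\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to
(penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 42, 2006.
\bibitem{BS} M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial
approximations of functions of the classes \(W_p^\alpha\). \emph{Mat. Sb.} 73,
1967.
\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its
application to suprema of empirical processes. \emph{C. R. Math.} 334, 2002.
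\bibitem{CLB} A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy
trade-offs in statistical estimation. arXiv:2601.11701, 2026.
\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable
nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{JLT} A. Juditsky, O. Lepski and A. Tsybakov. Nonparametric estimation of
composite functions. \emph{Ann. Statist.} 37, 2009.
\bibitem{KNRS} S. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith.
Analyzing graphs with node differential privacy. \emph{Theory of Cryptography
Conference}, 2013.
\bibitem{Kirszbraun} M. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche
Transformationen. \emph{Fund. Math.} 22, 1934.
\bibitem{Latala} R. Lata\l a. Some estimates of norms of random matrices.
\emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality
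restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{LN} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression:
from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
\bibitem{LM} G. Lugosi and S. Mendelson. Risk minimization by median-of-means
tournaments. arXiv:1608.00757, 2016.
\bibitem{Nembe} J. Nemb\'e. Equivariance, curvature and symmetry in functional
covariance estimation. arXiv:2609.03042, 2026.
\bibitem{NembePhase} J. Nemb\'e. How far can symmetry help? Phase transitions and
symmetry selection in sparse functional data analysis. arXiv:2608.27055, 2026.
\bibitem{PN} A. Prasadan and M. Neykov. Characterizing the minimax rate of
nonparametric regression under bounded star-shaped constraints.
arXiv:2401.07968, 2024.
\bibitem{Rice} J. Rice. Bandwidth choice for nonparametric regression.
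\emph{Ann. Statist.} 12, 1984.
\bibitem{Smolyak} S. A. Smolyak. Quadrature and interpolation formulas for tensor
products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
\bibitem{Stute} W. Stute. Asymptotic normality of nearest neighbor regression
function estimates. \emph{Ann. Statist.} 12, 1984.
\bibitem{Tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{YanYao} S. Yan and F. Yao. Functional principal component analysis:
minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228,
2026.
\bibitem{Yang} S.-S. Yang. Linear functions of concomitants of order statistics
with application to nonparametric estimation of a regression function.
\emph{J. Amer. Statist. Assoc.} 76, 1981.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of
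minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{YMW} F. Yao, H.-G. M\"uller and J.-L. Wang. Functional data analysis for
sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 2005.
\bibitem{ZW} X. Zhang and J.-L. Wang. From sparse to dense functional data and
beyond. \emph{Ann. Statist.} 44, 2016.
\end{thebibliography}

\end{document}
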